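# Learning Sparse Causal Models with Cycles & Latent Variables Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal structure of bounded degree can be learned in polynomial time from a faithful distribution. This remains true if we allow latent variables, and it remains true if we allow cycles. We show that it fails if we allow both. Given the exact covariance matrix of a faithful linear Gaussian model of bounded degree, it is NP-hard under randomized reductions to decide whether two variables are adjacent, whether feedback is present, or whether an identifiable causal relation holds. The only cycles in the hard models are disjoint cycles of length two, and the covariance matrices have condition number at most 12. Exhaustive search recovers their skeletons from polynomially many samples. Under the randomized exponential time hypothesis, exhaustive search is optimal up to the constant in the exponent.

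## 1. The Problem

Scientists who study gene regulation or markets often have only observational data. These systems contain feedback, and some of their variables go unmeasured. They are also commonly believed to be sparse, with each variable interacting directly with only a few others. We would like to use sparsity to avoid searching through exponentially many causal explanations.

Sparsity has delivered on this hope several times. The PC algorithm learns acyclic models of bounded degree with polynomially many conditional independence (CI) tests (Spirtes et al., 2000). The CCD algorithm allows cycles in linear models and is polynomial on sparse graphs, but it excludes latent variables (Richardson, 1996). The FCI+ algorithm allows latent variables in acyclic models and needs $O(n^{2(k+2)})$ tests for $n$ variables and degree $k$ (Claassen et al., 2013). Mooij and Claassen (2020) extended the guarantees of FCI+ to cyclic models that are faithful to $\sigma$-separation. Linear cyclic models can violate that assumption, because they obey the stronger Markov property given by d-separation.

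Linear models with both cycles and latent variables have resisted this progress. Hyttinen et al. (2013) handle them with a SAT solver. The CCI algorithm of Strobl (2018) recovers their skeleton, but it searches through subsets of sets whose size the degree does not control. Claassen and Mooij (2023) list discovery in this setting as an outstanding challenge. Known hardness results do not explain the difficulty. Chickering et al. (2004) use distributions that are not faithful to a directed acyclic graph over the observed variables. A recent hardness result with latent variables concerns orienting an already learned graph under background knowledge (arXiv:2612.24476).

In this paper we settle whether sparse linear models with cycles and latent variables can be learned in polynomial time. They cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our learner receives the entire distribution, so the result covers methods based on scores, likelihoods or rank constraints as well as CI tests.

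Sections 2 and 3 give background. Section 4 outlines the reduction and states the results, Section 5 traces a small example, and Section 6 supplies the details. We conclude in Section 7. The Appendix contains the proofs.

## 2. Graph Terminology

A *mixed graph* has directed edges $U\to V$ and bidirected edges $U\leftrightarrow V$. Two vertices may share several edges, and directed cycles are allowed. We call $U$ an *ancestor* of $V$ if $U=V$ or a directed path leads from $U$ to $V$.

A *walk* may repeat vertices and edges. An interior visit of a walk is a *collider* if both neighboring edges have arrowheads there. A walk is *active* given $\mathbf Z$ if all of its colliders are in $\mathbf Z$ and none of its other visits is. Two vertices outside $\mathbf Z$ are *d-connected* given $\mathbf Z$ if an active walk joins them, and *d-separated* otherwise. This is equivalent to the usual definition by paths.

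Two vertices are *adjacent* if no set d-separates them. The adjacent pairs form the *skeleton*. This is the undirected graph that the constraint-based algorithms above recover first, and its maximum degree is the measure of sparsity used by FCI+.

## 3. Linear Models with Feedback & Latent Variables

A *linear Gaussian model* on a mixed graph $\mathbb G$ is a system $\mathbf O=\Lambda\mathbf O+\boldsymbol\varepsilon$, where $I-\Lambda$ is invertible and $\boldsymbol\varepsilon$ is a centered nonsingular Gaussian vector. A coefficient $\Lambda_{VU}$ may be nonzero only if $U\to V$. Two errors may be correlated only if their vertices share a bidirected edge, which represents a latent common cause. We say that the model *generates* $\Sigma=\operatorname{Cov}(\mathbf O)$.

**Theorem 1** (Spirtes, 1995; Koster, 1999). *In a linear Gaussian model on $\mathbb G$, cyclic or not, every d-separation of $\mathbb G$ is a conditional independence.*

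We call $\Sigma$ *faithful* to $\mathbb G$ if its conditional independences are exactly the d-separations of $\mathbb G$. The skeleton is then determined by $\Sigma$. We will prove hardness within a class that has several further favorable properties.

**Definition 1.** The class $\mathcal M_n(\lambda)$ consists of the $n\times n$ covariance matrices $\Sigma$ generated by a linear Gaussian model on some graph $\mathbb G$ such that:

1. $\Sigma$ is faithful to $\mathbb G$, and the skeleton has degree at most 28.
2. The directed cycles of $\mathbb G$ are vertex-disjoint and have length two. All edge coefficients lie in $(0,1/2)$.
3. The eigenvalues of $\Sigma$ lie in $[1/2,6]$.
4. Every adjacent pair has absolute partial correlation at least $\lambda$ given every set.

Property 2 ensures that iterating the structural equations converges to the equilibrium. Property 4 is the strong form of adjacency faithfulness (Uhler et al., 2013). It makes the statistical problem easy.

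**Proposition 1.** *For $\Sigma\in\mathcal M_n(\lambda)$, exhaustive search recovers the skeleton from $O(n/\lambda^2)$ samples with probability at least $1-2e^{-n}$. It computes at most $n^22^n$ partial correlations.*

## 4. Overview of the Reduction

We encode a formula in a covariance matrix with two distinguished variables $A$ and $B$. A conditioning set separates $A$ from $B$ only if it spells out a satisfying assignment. The main difficulty is that the matrix must be faithful to a sparse causal model. That model depends on the satisfying assignment, which we do not know when we compute the matrix.

> **Algorithm 1.** *Input:* a 3-CNF formula $\varphi$. *Output:* a rational matrix $\Sigma$.
>
> 1. Rewrite $\varphi$ as pairwise constraints on $m$ unknowns with values in $\{1,2,3\}$.
> 2. Give unknown $l$ a block of variables $X_l,Y_{l1},Y_{l2},Y_{l3}$, in which any $Y_{lr}$ can serve as the partner of $X_l$ in a feedback loop.
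> 3. Connect the blocks, and add variables $A,B,C,T_1,\dots,T_m$.
> 4. Draw the connection weights at random and compute $\Sigma$.

**Theorem 2.** *There is a constant $c_0$ for which the following holds. Algorithm 1 runs in polynomial time, and the dimension $n$ of $\Sigma$ is linear in the number of clauses. Suppose that $\varphi$ has at most one satisfying assignment. With probability at least $1-2^{-n}$, we have $\Sigma\in\mathcal M_n(n^{-c_0})$ and:*

1. *If $\varphi$ is unsatisfiable, then $A$ and $B$ are adjacent, and $\Sigma$ is faithful to an acyclic mixed graph.*
2. *If $\varphi$ is satisfiable, then $A$ and $B$ are not adjacent. Every mixed graph to which $\Sigma$ is faithful has a directed cycle. In every such graph, $Y_{lr}$ is an ancestor of $B$ exactly when the solution gives unknown $l$ the value $r$.*

Our main result follows. Randomized algorithms are required to succeed with probability at least $2/3$.

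**Theorem 3.** *Fix $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm performs any of the following tasks on all rational $\Sigma\in\mathcal M_n(n^{-\delta})$:*

1. *Decide whether two given variables are adjacent.*
2. *Decide whether $\Sigma$ is faithful to some acyclic mixed graph.*
3. *Decide whether one given variable is an ancestor of another, under the promise that all graphs to which $\Sigma$ is faithful agree on the answer.*

We can simulate samples from $\Sigma$, so the theorem also applies to algorithms that receive data. Thus $O(n^{1+2\delta})$ samples determine the skeleton, but no polynomial number lets an efficient algorithm find it.

We can also quantify the running time. The randomized exponential time hypothesis states that, for some $\epsilon>0$, 3-SAT on $N$ variables has no randomized algorithm with running time $O(2^{\epsilon N})$.

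**Theorem 4.** *Consider deciding one adjacency on $\mathcal M_n(n^{-c_0})$.*

1. *Under this hypothesis, there is $c_1>0$ such that no algorithm given $\Sigma$ succeeds in time $2^{c_1n}$ times a polynomial in the input length.*
2. *Unconditionally, a randomized algorithm with only a CI oracle needs at least $3^{m-1}$ queries in the worst case when $n=5m+3$ and $m\ge2$.*

## 5. Reduction Trace

We first illustrate a single block. Let $(X,Y_1,Y_2,Y_3)$, indexed by $0,1,2,3$, have variances 2 and covariances 1. Put
$$p=(64,16,28,31),\qquad q=(2,7,25,97).$$
Let $A^*$ and $C$ be uncorrelated variables whose covariances with the block are $-wp$ and $-w'q$, for small $w,w'>0$. Given the block variables indexed by $W$, the covariance of $A^*$ and $C$ is $-ww'\kappa(W)$, where
$$\kappa(W)=\sum_{i\in W}p_iq_i-\frac{\big(\sum_{i\in W}p_i\big)\big(\sum_{i\in W}q_i\big)}{|W|+1}.\tag{1}$$
The sets containing $X$ give the following values.

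| $W$ | 0 | 01 | 02 | 03 | 012 | 013 | 023 | 0123 |
|---|---|---|---|---|---|---|---|---|
| $\kappa(W)$ | 64 | 0 | 0 | 0 | 22 | 305.5 | 22 | 305.2 |

Conditioning on $X$ creates a dependence, and adding any one $Y_r$ removes it. Richardson (1996) and Strobl (2018) use non-minimal separating sets of this kind as evidence of feedback. Here we can indeed write
$$X=\tfrac27Y_1+F^+,\qquad Y_1=\tfrac14X+F^-,$$
where $(A^*,F^+)$ is independent of $(C,F^-)$. The same is possible with $Y_2$ or $Y_3$, so the block does not reveal which loop is real.

We will connect many blocks so that the $F^+$ errors stay independent of the $F^-$ errors exactly when the chosen loops satisfy all constraints. The additional variables then force a separating set to choose a loop in every block.

## 6. Reduction Details

### 6.1 Step 1: Pairwise Constraints

A *constraint system* has unknowns $1,\dots,m$, with $m\ge2$, and a graph on these unknowns. Each edge $kl$ carries a list of forbidden pairs of values. A *solution* is a map $\sigma:\{1,\dots,m\}\to\{1,2,3\}$ that uses no forbidden pair.

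**Lemma 1.** *A 3-CNF formula can be converted in polynomial time into a constraint system of linear size and degree at most 3. Its solutions correspond bijectively to the satisfying assignments of the variables occurring in the formula.*

We arrange the unknowns in the binary tree with root 1 and edges $\{l,\lfloor l/2\rfloor\}$ for $l\ge2$. A path from the root has at most $D=\lfloor\log_2m\rfloor+1\ge2$ vertices. Let $\Gamma$ be the union of this tree and the constraint graph. It has degree at most 6.

### 6.2 Step 2: Blocks

Let $g,e_0,\dots,e_3$ be the standard basis of $\mathbb R^5$. Put $v_i=g+e_i$, and identify $p$ and $q$ with $\sum p_ie_i$ and $\sum q_ie_i$. For $W\subseteq\{0,1,2,3\}$, let $P_W$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in W\}$, and let $Q_W=I-P_W$.

We call $W$ *clean* if $W=\{0,r\}$ for some $r\in\{1,2,3\}$. We call it *mixing* if it is neither empty nor clean.

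**Lemma 2.**

(a) *If $W\neq\emptyset$, then $\langle p,P_Wp\rangle\ge1$ and $\langle q,P_Wq\rangle\ge1$. The number $\langle p,P_Wq\rangle$ is zero if $W$ is clean and at least 1 if $W$ is mixing.*

(b) *If $i,j\notin W$, then $\langle v_i,Q_Wp\rangle$, $\langle v_i,Q_Wq\rangle$ and $\langle v_i,Q_Wv_j\rangle$ have absolute values in $[1/4,97]$.*

(c) *The vectors $f_r^+=v_0-(q_0/q_r)v_r$ and $f_r^-=v_r-(p_r/p_0)v_0$ are orthogonal, with norms in $[1,2]$. They satisfy*
$$\langle f_r^+,q\rangle=\langle f_r^-,p\rangle=0,\qquad \langle f_r^+,p\rangle\ge6,\qquad\langle f_r^-,q\rangle\ge6.$$

### 6.3 Steps 3 & 4: Connections and Weights

The *site graph* has one site $[l]$ for each block, and scalar sites $A,B,C,T_1,\dots,T_m$. We call its bidirected edges *links* and its directed edges *arrows*. Fix a small rational constant $\theta>0$ and put $\tau=\theta^{11D}$. Each edge $e$ has a weight $w_e$.

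| Type | Edges | Weight range |
|---|---|---|
| plus links | $[k]\leftrightarrow[l]$ for $kl\in\Gamma$; $A\leftrightarrow[1]$ | $[10^6\theta,\,2\cdot10^6\theta]$ |
| minus links | $[k]\leftrightarrow[l]$ for $kl\in\Gamma$; $C\leftrightarrow[1]$; $B\leftrightarrow C$ | $[\theta,2\theta]$ |
| ordinary arrows | $C\to A$; $T_l\to T_{\lfloor l/2\rfloor}$ for $l\ge2$ | $[\theta,2\theta]$ |
| weak arrows | $[l]\to T_l$ for all $l$; $T_1\to B$ | $[\tau,2\tau]$ |

We also use a penalty $\eta\in[\theta^{27D},2\theta^{27D}]$. Step 4 draws each of these numbers independently and uniformly from $2^{4n}$ equally spaced points in its range, where $n=5m+3$.

Let $\mathcal H$ be the direct sum of a copy of $\mathbb R^5$ for each block and a copy of $\mathbb R$ for each scalar site. Each end of an edge has a *port*, which is a vector in the space of its site. At a scalar site $U$, the port is the unit vector $e_U$. At a block, it is $p$ for a plus link, $q$ for a minus link, and $v_0$ for an arrow.

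We define three matrices on $\mathcal H$:

- $N$ is the sum of $w_e(ab^\top+ba^\top)$ over links $e$ with ports $a,b$.
- $R$ is the sum of $w_e\,ba^\top$ over arrows $e$ with tail port $a$ and head port $b$.
- $E$ is the sum of $e_{kr}e_{ls}^\top+e_{ls}e_{kr}^\top$ over forbidden pairs $(r,s)$ on edges $kl$. Here $e_{lr}$ is the copy of $e_r$ in block $l$.

Now let
$$\xi\sim\mathcal N(0,\,I-N+\eta E),\qquad \zeta=(I-R)^{-1}\xi.$$
The $n$ observed variables are the scalar coordinates of $\zeta$, together with $X_l=\langle v_0,\zeta_l\rangle$ and $Y_{lr}=\langle v_r,\zeta_l\rangle$. Algorithm 1 outputs their covariance matrix $\Sigma$.

Throughout, $c$ and the constants in $O(\cdot)$ depend on neither $\theta$ nor the instance. We choose $\theta$ once, small enough for the finitely many estimates below.

### 6.4 Acyclic & Cyclic Explanations

Let $\mathbb G_0$ be the following acyclic graph on the observed variables. Two variables share a bidirected edge if they lie in the same block or in linked sites. The directed edges are the arrows, with $[l]\to T_l$ read as $X_l\to T_l$.

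For a solution $\sigma$, we obtain $\mathbb G_\sigma$ from $\mathbb G_0$ by adding the cycles $X_l\rightleftarrows Y_{l\sigma(l)}$ and deleting all bidirected edges between
$$\mathbf V^+=\{A,X_1,\dots,X_m\}\quad\text{and}\quad\mathbf V^-=\{C,Y_{1\sigma(1)},\dots,Y_{m\sigma(m)}\}.$$

**Lemma 3.** *The eigenvalues of $\Sigma$ lie in $[1/2,6]$. The matrix $\Sigma$ is generated on $\mathbb G_0$, and on $\mathbb G_\sigma$ for every solution $\sigma$, with coefficients in $(0,1/2)$. Independent latent variables with at most four children each can produce the error correlations. Every pair other than $\{A,B\}$ that shares no edge in $\mathbb G_0$ is independent given some set.*

### 6.5 Strength of Dependence

For a conditioning set $\mathbf Z$, let $W_l$ index its members in block $l$. We call the block empty, clean or mixing according to $W_l$. We say that $\mathbf Z$ *selects* an assignment $\rho$ if $W_l=\{0,\rho(l)\}$ for every $l$. The next two lemmas hold for all weights in the stated ranges.

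**Lemma 4.** *If $U$ and $V$ share an edge in $\mathbb G_0$, then $|\operatorname{Cov}(U,V\mid\mathbf Z)|\ge\theta^{12D}$ for every $\mathbf Z$ not containing them.*

**Lemma 5.** *Let $A,B\notin\mathbf Z$. If $\mathbf Z$ contains $C$ and selects a solution, then $\operatorname{Cov}(A,B\mid\mathbf Z)=0$. Otherwise $|\operatorname{Cov}(A,B\mid\mathbf Z)|\ge\theta^{30D}$.*

### 6.6 Faithfulness & Identifiability

The random weights exclude accidental independences.

**Lemma 6.** *With probability at least $1-2^{-n}$, both of the following hold.*

(a) *Given any $\mathbf Z$ that selects no solution, two variables are independent exactly when they are d-separated in $\mathbb G_0$.*

(b) *If $\sigma$ is the only solution, then $\Sigma$ is faithful to $\mathbb G_\sigma$.*

**Lemma 7.** *Suppose that $\sigma$ is the only solution and that the conclusions of Lemma 6 hold. Let $\Sigma$ be faithful to a mixed graph $\mathbb G$. Then $Y_{lr}$ is an ancestor of $B$ in $\mathbb G$ if and only if $r=\sigma(l)$. Moreover, $\mathbb G$ has a directed cycle.*

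## 7. Conclusion

Bounded degree makes causal discovery tractable in linear Gaussian models with latent variables or with cycles, but not with both. The obstruction is computational, since it persists when the answer is identifiable and polynomially many samples determine the skeleton.

Our result concerns the worst case. Each block is tuned so that three different loops fit it, and we do not exclude efficient algorithms that exploit generic parameters or non-Gaussian errors. We have also not tried to minimize the degree 28.

## References

Calabro, C., Impagliazzo, R., Kabanets, V., Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.* 74.

Chickering, D. M., Heckerman, D., Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.

Claassen, T., Mooij, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. *UAI*.

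Claassen, T., Mooij, J. M., Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*.

*Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables* (2026). arXiv:2612.24476.

Hyttinen, A., Hoyer, P. O., Eberhardt, F., Järvisalo, M. (2013). Discovering cyclic causal models with latent variables: a general SAT-based procedure. *UAI*.

Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

Koster, J. T. A. (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scand. J. Stat.* 26.

Mooij, J. M., Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.

Richardson, T. (1996). A discovery algorithm for directed cyclic graphs. *UAI*.

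Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.

Spirtes, P., Glymour, C., Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Strobl, E. V. (2018). A constraint-based algorithm for causal discovery with cycles, latent variables and selection bias. arXiv:1805.02087.

Sullivant, S., Talaska, K., Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.

Uhler, C., Raskutti, G., Bühlmann, P., Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

Valiant, L. G., Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## 8. Appendix: Proofs

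### 8.1 Utility Lemmas

**Lemma 8.**

(a) *On matrices with eigenvalues in $[1/4,7]$, conditional covariances and partial correlations are Lipschitz in the operator norm, with an absolute constant.*

(b) *Let a Gaussian vector $z$ have covariance $I+S$ with $\|S\|<1$. Let $P$ be an orthogonal projection and $Q=I-P$. Then*
$$\operatorname{Cov}(z\mid Pz)=Q+\sum_{k\ge0}QS(-PS)^kQ.\tag{2}$$

*Proof.* We obtain the conditional covariance matrix of a pair by twice taking a principal submatrix and inverting it. All matrices involved have eigenvalues bounded above and away from zero, which gives (a). For (b), expand the inverse in the Schur complement $Q+QSQ-QSP(I+PSP)^{-1}PSQ$. ∎

The next lemma is a conditional form of the classical trek rule (see Sullivant et al., 2010). Write each observed variable as $U=\langle d_U,\zeta\rangle$. Let $P$ project onto $\operatorname{span}\{d_U:U\in\mathbf Z\}$, and let $Q=I-P$. On block $l$ these projections are $P_{W_l}$ and $Q_{W_l}$.

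Consider a walk in the site graph from the site of $U$ to the site of $V$. At each visit, let $a$ and $b$ be the ports of entry and exit, taking $a=d_U$ at the first visit and $b=d_V$ at the last. The *weight* of the walk is the product of:

- $w_e$ for each arrow and $-w_e$ for each link;
- $-\langle a,Pb\rangle$ for each collider;
- $\langle a,Qb\rangle$ for each other visit.

**Lemma 9.** *At $\eta=0$, $\operatorname{Cov}(U,V\mid\mathbf Z)$ is the sum of these weights. Walks of length $k\ge1$ have total absolute weight at most $(c\theta)^k$. Those that use a weak arrow have total absolute weight at most $c\tau(c\theta)^{k-1}$. The expansion also holds for all edge weights near zero.*

*Proof.* The bounds hold because the site graph has bounded degree and the ports have bounded norm. They justify the following rearrangement.

Put $S=\operatorname{Cov}(\zeta)-I$. Since $\operatorname{Cov}(\zeta)=\sum_{i,j\ge0}R^i(I-N)(R^\top)^j$, the matrix $S$ is the sum over walks of positive length without colliders. A term of (2) is therefore a walk together with a set of marked interior visits that includes every collider. A marked visit contributes $-P$, and an unmarked one contributes $I$. Summing over the markings leaves $-P$ at colliders and $I-P$ at the other interior visits. The ends carry $Q$. ∎

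### 8.2 Steps 1 & 2: Constraints and Blocks

*Proof of Lemma 1.* Create an unknown for each occurrence of a Boolean variable, with values 1 and 2 meaning true and false. Require consecutive occurrences of the same variable to be equal.

Also create an unknown for each clause, whose value $j$ is the position of its first true literal. Its constraint with the occurrence at position $i$ requires that literal to be false if $i<j$ and true if $i=j$. The same constraint forbids the value 3 for the occurrence, and any $j$ exceeding the clause length.

Every unknown has at most three neighbors. Every satisfying assignment extends to exactly one solution, and every solution arises in this way. ∎

*Proof of Lemma 2.* The Gram matrix of $\{v_i:i\in W\}$ is $I+J$, where $J$ is the all-ones matrix. Its inverse is $I-J/(|W|+1)$.

(a) For $i\in W$ we have $\|P_Wp\|^2\ge p_i^2/2\ge1$, and likewise for $q$. Next, $\langle p,P_Wq\rangle$ equals $\kappa(W)$ from (1). The table in Section 5 covers all sets containing 0. If $0\notin W\ne\emptyset$, then $p$ and $q$ both increase along $W$. Chebyshev's sum inequality gives
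$$\kappa(W)\ge\frac{\big(\sum_Wp_i\big)\big(\sum_Wq_i\big)}{|W|(|W|+1)}\ge1.$$

(b) We have $\langle v_i,Q_Wv_j\rangle=\delta_{ij}+1/(|W|+1)$ and
$$\langle v_i,Q_Wp\rangle=p_i-\frac{\sum_{k\in W}p_k}{|W|+1},$$
and likewise for $q$. These numbers have denominator at most 4 and absolute value at most 97, so it suffices to show that they are nonzero. This is clear for $W=\emptyset$.

- For $|W|=1$, no entry of $p$ or of $q$ is twice another entry of the same vector.
- For $|W|=2$, the pair sums of $p$ are $44,47,59,80,92,95$, and its tripled entries are $48,84,93,192$. The pair sums of $q$ are $9,27,32,99,104,122$, and its tripled entries are $6,21,75,291$.
- For $|W|=3$, neither of the totals 139 and 131 is divisible by 5.

(c) Put $(\beta,\gamma)=(q_0/q_r,\,p_r/p_0)$. Its three values are $(2/7,1/4)$, $(2/25,7/16)$ and $(2/97,31/64)$. Each gives $\langle f_r^+,f_r^-\rangle=1-2\beta-2\gamma+\beta\gamma=0$. The other claims follow by substitution. ∎

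### 8.3 Acyclic & Cyclic Explanations

*Proof of Lemma 3.* The matrices $N$, $R$ and $\eta E$ have norm $O(\theta)$. Thus $\xi$ is well defined and $\|\operatorname{Cov}(\zeta)-I\|=O(\theta)$. The Gram matrix of the vectors $d_U$ has eigenvalues 1 and 5. This proves the eigenvalue bound, which also holds at $\eta=0$.

The equation $\zeta=R\zeta+\xi$ gives a model on $\mathbb G_0$ in which each block variable is its own error. For an assignment $\rho$, put $F_l^\pm=\langle f^\pm_{\rho(l)},\xi_l\rangle$. With $r=\rho(l)$, we have
$$X_l=\frac{q_0}{q_r}Y_{lr}+F_l^+,\qquad Y_{lr}=\frac{p_r}{p_0}X_l+F_l^-.\tag{3}$$
By Lemma 2(c), the pairs $(F_l^+,F_l^-)$, $(\xi_A,F_l^-)$ and $(C,F_l^+)$ are uncorrelated. For $k\ne l$, the links contribute nothing to the covariance of $F_k^+$ and $F_l^-$, so
$$\operatorname{Cov}(F_k^+,F_l^-)=\begin{cases}-\eta\,q_0/q_{\rho(k)}&\text{if $\rho$ violates a constraint on }kl,\\0&\text{otherwise.}\end{cases}\tag{4}$$
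If $\rho=\sigma$ is a solution, then using (3) as structural equations gives a model on $\mathbb G_\sigma$.

In either model, each row of the error covariance has boundedly many nonzero entries between different sites, each of size $O(\theta)$. Produce each such entry with its own latent variable having two children and loadings of equal magnitude. Reserve independent noise of variance $\theta$ for each variable. The remaining covariance is block diagonal and positive definite, and its Cholesky columns give latent variables with at most four children. For $\mathbb G_\sigma$, order $X_l$ and $Y_{l\sigma(l)}$ first in their block. Their errors are uncorrelated, so no column loads on both.

Finally, consider a pair that shares no edge in $\mathbb G_0$. Among the block variables, $A$ and $C$, such a pair is marginally independent. Each $T_l$ is independent of its other non-descendants given its parents. Given $T_1$, the variable $B$ is independent of the block variables and the other $T_l$. This covers every such pair except $\{A,B\}$. ∎

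### 8.4 Strength of Dependence

By Lemma 8(a), setting $\eta=0$ changes any conditional covariance by $O(\theta^{27D})$.

*Proof of Lemma 4.* We use Lemmas 2(b) and 9 at $\eta=0$.

1. If $U$ and $V$ lie in one block, the walk of length zero has absolute weight at least $1/4$. The others contribute $O(\theta)$.
2. Suppose that links or an ordinary arrow join their sites. The walks of length one contribute at least $\theta/4$ in absolute value. Indeed, when there are two such walks, the plus link contributes at least $10^6\theta/16$ and the minus link at most $2\cdot97^2\theta$. Longer walks contribute $O(\theta^2)$.
3. If a weak arrow joins $U$ and $V$, it contributes at least $\tau/4$. Only weak arrows connect the sites $T_l$ to the other sites, so longer walks contribute $O(\theta\tau)$.

In each case the absolute covariance exceeds $\theta^{12D}$ after we restore $\eta$. ∎

*Proof of Lemma 5.* We have three situations.

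**1. $C\notin\mathbf Z$.** The only walk of length at most two is $A\leftarrow C\leftrightarrow B$. Its absolute weight is at least $\theta^2$. Longer walks and the penalty contribute $O(\theta^3)$.

**2. $C\in\mathbf Z$, and $\mathbf Z$ selects an assignment $\rho$.** Given all $X_l$, the variables $T_l$ depend only on their own errors, which are independent of all other errors. Hence
$$\operatorname{Cov}(A,B\mid\mathbf Z)=\operatorname{Cov}(\xi_A,\xi_B\mid C,F_1^\pm,\dots,F_m^\pm).$$
Scale the conditioning variables to unit variance. Write their covariance matrix as $I-M$, and their covariances with $\xi_A$ and $\xi_B$ as $-a$ and $-b$. By Lemma 2(c) and (4), the entries of $M$, $a$ and $b$ are nonnegative, and those arising from links are at least $\theta$. Also $\|M\|=O(\theta)$. Therefore
$$-\operatorname{Cov}(A,B\mid\mathbf Z)=\sum_{j\ge0}a^\top M^jb.$$
The vector $a$ is supported on $F_1^+$, and $b$ is supported on $C$. If $\rho$ is a solution, no entry of $M$ joins an $F^+$ to an $F^-$ or to $C$, so the sum vanishes.

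If $\rho$ violates a constraint on $kl$, then (4) gives an entry of size at least $\theta\eta$. Follow the tree from $F_1^+$ to $F_k^+$, cross to $F_l^-$, return along the tree to $F_1^-$, and step to $C$. This term alone is at least $\theta^{2D+2}\eta\ge\theta^{30D}$.

**3. $C\in\mathbf Z$, and some block is not clean.** It suffices to prove $-\operatorname{Cov}(A,B\mid\mathbf Z)\ge\theta^{26D}/2$ at $\eta=0$. We first derive an expansion whose negative terms we can control.

For each $l$, follow the directed path from $T_l$ to $B$ until its first member $H$ of $\mathbf Z\cup\{B\}$, possibly $T_l$ itself. Put $l$ in the group $G_H$, and let $\omega_l$ be the product of the weights traversed. Let $w_l$ be the weight of $[l]\to T_l$, and let $x_l=Q_{W_l}v_0$ in block $l$. For $H=T_j\in\mathbf Z$ and for $B$, define
$$s_H=\sum_{l\in G_H}\omega_l(e_{T_l}+w_lx_l),\qquad s_B=e_B+\sum_{l\in G_B}\omega_l(e_{T_l}+w_lx_l).$$
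Because the tree is binary, we have
$$\sum_{l\in G_H}\omega_l\le2,\qquad 1\le\|s_H\|^2\le2,\qquad\sum_{l\in G_B}\omega_l\le4\tau.\tag{5}$$

Subtracting from $H$ a linear combination of the conditioned block variables and of its conditioned proper ancestors leaves $\langle s_H,\xi\rangle$. Likewise, $B$ leaves $\langle s_B,\xi\rangle$ and $A$ leaves $\xi_A$. Let $\Pi_0$ be the sum of the projections $P_{W_l}$ and $e_Ce_C^\top$. The vectors $s_H$, $s_B$ and $e_A$ are orthogonal to one another and to the range of $\Pi_0$. So conditioning on $\mathbf Z$ is the same as conditioning on $\Pi\xi$, where
$$\Pi=\Pi_0+\Pi_1,\qquad \Pi_1=\sum_{H=T_j\in\mathbf Z}\frac{s_Hs_H^\top}{\|s_H\|^2}.$$
Applying (2) to $\xi$ gives
$$-\operatorname{Cov}(A,B\mid\mathbf Z)=\sum_{k\ge1}e_A^\top N(\Pi N)^{k-1}s_B.\tag{6}$$

Expand every $N$ into oriented links, every $\Pi$ into $\Pi_0+\Pi_1$, and $s_B$ into $e_B+(s_B-e_B)$. We call a resulting term a *chain*, and each use of $\Pi_1$ or $s_B-e_B$ a *jump*. A nonzero jump leads from a block to a block in the same group, or ends the chain from a block in $G_B$. Between jumps, a nonzero chain follows consecutive links through nonempty blocks and $C$.

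By (5), the absolute factors of all possible jumps from a given port sum to $O(\tau^2)$. Chains with $k$ links and $i\le k$ jumps thus have total absolute value at most $(c\theta)^k\tau^{2i}$. For small $\theta$ and $k\ge1$, it follows that
$$\text{chains with at least $k$ links and at least $i$ jumps total at most }\theta^{k/2}\tau^{2i}\text{ in absolute value.}\tag{7}$$

All factors other than jumps are nonnegative by Lemma 2(a). At a clean block $x_l=0$. At an empty block $x_l=v_0$, which has inner product at least 2 with both $p$ and $q$. Hence every negative chain has a jump that starts or ends at a mixing block. We now have two cases.

*(a) Some path in $\Gamma$ with at most $10D$ blocks, all nonempty, joins block 1 to a mixing block.* Go from $A$ to that block by plus links, and return by minus links to $C$ and then $B$. This chain has no jumps and at most $20D+1$ links. By Lemma 2(a), its value is at least $\theta^{21D}$. By (7), negative chains total at most $\tau^2=\theta^{22D}$ in absolute value. Thus (6) is at least $\theta^{21D}/2$.

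*(b) There is no such path.* Choose a block $l$ that is not clean and is closest to the root in the tree. The blocks above it are clean, so it must be empty. Go from $A$ down the tree to $l$ by plus links. If $l\in G_B$, end with a jump. Otherwise jump from $l$ to itself, and return by minus links to $C$ and then $B$. Either chain has at most $2D+1$ links and one jump of size at least $\tau^2\theta^{2D-2}$. Its value is at least $\tau^2\theta^{4D}$.

Consider a negative chain with exactly one jump. Its part before the jump begins with $A\leftrightarrow[1]$. Its part after the jump, if any, ends with $[1]\leftrightarrow C\leftrightarrow B$. One of these parts joins block 1 to a mixing block through nonempty blocks, so it has at least $10D$ links. By (7), these chains total at most $\tau^2\theta^{5D}$ in absolute value, and chains with two or more jumps total at most $\tau^4$. Thus (6) is at least
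$$\tau^2(\theta^{4D}-\theta^{5D}-\tau^2)\ge\theta^{26D}/2.\qquad∎$$

### 8.5 Faithfulness

Call a walk in the site graph *open* given $\mathbf Z$ if every collider is at a site that meets $\mathbf Z$, and no arrow on the walk has its tail variable in $\mathbf Z$. The tail variable of $[l]\to T_l$ is $X_l$. Call an open walk *live* if, in addition, no collider at a clean block joins a plus link to a minus link. By Lemma 2, the live walks are exactly those with nonzero weight in Lemma 9.

We regard $\operatorname{Cov}(U,V\mid\mathbf Z)$ as a rational function of the edge weights and $\eta$.

**Lemma 10.** *If a live walk joins the sites of $U$ and $V$, then this function is not identically zero.*

*Proof.* Set $\eta=0$ and take a shortest live walk. It visits the sites of $U$ and $V$ only at its ends, and it visits every mixing block at most once. Otherwise, removing the part between two such visits would leave a shorter live walk.

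Every live walk with the same monomial in the edge weights has the same multiset of edges, so it is also shortest. The multiset therefore determines the factors at the end sites and at the mixing blocks.

At any other site, all visits have factors of one sign. They are negative at clean blocks and at scalar sites in $\mathbf Z$, where only colliders occur. They are positive at empty blocks and at scalar sites outside $\mathbf Z$, where no collider occurs. The multiset also determines the number of visits to each site. All contributions to this monomial consequently have the same sign, and its coefficient is nonzero. ∎

**Lemma 11.** *If an open walk joins the sites of $U$ and $V$, and $\mathbf Z$ selects no solution, then this function is not identically zero.*

*Proof.* Take a shortest open walk. It visits each site that meets $\mathbf Z$ at most once. Cut it into pieces at all visits other than colliders at clean blocks. Neighboring blocks are joined by both kinds of link. We can therefore make the links of each piece all plus or all minus, unless the piece is $A\leftrightarrow[1]\leftrightarrow C$ with block 1 clean.

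If that piece does not occur, we obtain a live walk and apply Lemma 10. If it occurs and $C\notin\mathbf Z$, we replace it by $A\leftarrow C$ and again obtain a live walk.

Suppose then that the piece occurs and $C\in\mathbf Z$. The arrow $C\to A$ is unavailable and block 1 is visited only once, so $A$ is an end of the walk, say $U=A$. After $C$, the walk goes to $B$. Since $B$ has no outgoing arrow, either $V=B$ or $B\in\mathbf Z$.

First suppose that some block is not clean, and choose such a block $l$ closest to the root in the tree.

- If $l$ is mixing, replace the piece by a walk that descends to $l$ by plus links and returns to $C$ by minus links.
- If $l$ is empty and the path $T_l\to\dots\to B$ meets $\mathbf Z$, do the same, but at $l$ insert a trip along that path to its first member of $\mathbf Z$ and back.
- Otherwise $B\notin\mathbf Z$, so $V=B$. Descend to $l$ by plus links and follow the directed path to $B$.

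Each option yields a live walk.

Now suppose that all blocks are clean, so that $\mathbf Z$ selects a non-solution. If $V=B$, Lemma 5 applies. Otherwise $B\in\mathbf Z$, and the walk continues from $B$ to $T_1$. It cannot revisit $B$ or use an arrow $[l]\to T_l$. Hence $V=T_k$ for some $k$, and the part from $B$ to $T_k$ is live given $\mathbf Z'=\mathbf Z\setminus\{B\}$. Since $\mathbf Z'$ contains every $X_l$ and omits $B$, the variables $A$ and $T_k$ are independent given $\mathbf Z'$. Thus
$$\operatorname{Cov}(A,T_k\mid\mathbf Z)=-\frac{\operatorname{Cov}(A,B\mid\mathbf Z')\,\operatorname{Cov}(B,T_k\mid\mathbf Z')}{\operatorname{Var}(B\mid\mathbf Z')}.$$
Neither factor in the numerator vanishes identically, by Lemmas 5 and 10. ∎

*Proof of Lemma 6.* A conditional covariance vanishes exactly when the corresponding minor of $\Sigma$ does. The entries of $\Sigma$ are polynomials of degree at most $2D+3\le n$ in the random numbers. There are at most $n^22^n$ relevant minors, each of degree at most $n^2$.

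A nonzero polynomial of degree $d$ vanishes with probability at most $d/s$ when its arguments are drawn independently and uniformly from sets of size $s$ (Schwartz, 1980). Except with probability $n^42^{-3n}\le2^{-n}$, every conditional covariance that is not identically zero is therefore nonzero. Assume this event.

Take an active walk in $\mathbb G_0$ or $\mathbb G_\sigma$, and contract each maximal run inside a block to one visit. The result is open. Indeed, a run entered and left through arrowheads contains a collider, so its block meets $\mathbf Z$. Also, no tail of a directed edge on an active walk lies in $\mathbf Z$. If $\mathbf Z$ selects no solution, Lemma 11 now shows that d-connection in either graph implies dependence. Theorem 1 and Lemma 3 give the converse for every $\mathbf Z$. This proves (a).

For (b), it remains to consider an active walk in $\mathbb G_\sigma$ when $\mathbf Z$ selects $\sigma$. An unselected $Y_{lr}$ lies outside $\mathbf Z$ and has no children, so it cannot be an interior vertex. Selected variables must be colliders, so the walk uses no edge of a two-cycle. Every interior run therefore consists of one selected variable.

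Treat a bidirected edge as a plus link if it meets $\mathbf V^+$, and as a minus link otherwise. No bidirected edge joins $\mathbf V^+$ to $\mathbf V^-$, so the contracted walk is live. Lemma 10 completes the proof. ∎

### 8.6 Identifiability

We use two facts that hold with cycles and latent variables (Strobl, 2018, Lemmas 7 and 8). Suppose that $\mathbf Z$ d-separates $U$ and $V$.

(i) It still does so after we add ancestors of $\mathbf Z\cup\{U,V\}$ other than $U$ and $V$.

(ii) If no proper subset of $\mathbf Z$ does so, then every member of $\mathbf Z$ is an ancestor of $U$ or $V$.

*Proof of Lemma 7.* Variables in blocks $l\ge2$ are marginally independent of $A$ and $C$. Variables in block 1 are marginally dependent on $X_2$ by Lemma 4. Hence no block variable is an ancestor of $A$ or $C$ in $\mathbb G$, since appending a directed path to a walk without colliders creates no collider.

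Let $\mathbf S=\{X_l,Y_{l\sigma(l)}:1\le l\le m\}$. By Lemma 5, $\mathbf S\cup\{C\}$ is a minimal separating set for $A$ and $B$, and adding any other $Y_{lr}$ destroys the separation. Facts (i) and (ii) show that the block variables that are ancestors of $B$ are exactly those in $\mathbf S$.

Next, $X_1$ and $B$ are independent given $T_1$ but dependent given $\{T_1,C\}$, by Lemma 6(a). By (i), $C$ is not an ancestor of $B$. Hence it is not an ancestor of any member of $\mathbf S$.

Suppose that $\mathbb G$ is acyclic. Choose $U\in\mathbf S$ that is not an ancestor of any member of $\mathbf S'=\mathbf S\setminus\{U\}$. By Lemma 6(a), applied to paths along the tree, and by Lemma 4, the following pairs are dependent:
$$(A,U)\text{ given }\mathbf S'\cup\{C\},\qquad(U,C)\text{ given }\mathbf S',\qquad(C,B)\text{ given }\mathbf S.$$
Take a shortest active walk in $\mathbb G$ for each pair. None revisits its own ends. If an active walk leaves an end by an outgoing edge, then that end is an ancestor of the other end or of the conditioning set. Our three walks therefore have arrowheads at their ends $U$ and $C$. Their concatenation is active given $\mathbf S\cup\{C\}$, which contradicts Lemma 5. ∎

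### 8.7 Main Results

*Proof of Proposition 1.* For any fixed $\epsilon>0$, a sample of size $O(n/\lambda^2)$ gives $\|\widehat\Sigma-\Sigma\|\le\epsilon\lambda$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Section 4.7). For small $\epsilon$, Lemma 8(a) makes all estimated partial correlations accurate to within $\lambda/3$. Declare a pair adjacent when all of its estimates exceed $\lambda/2$ in absolute value. ∎

*Proof of Theorem 2.* All weights have polynomial bit length, so we can compute $\Sigma$ exactly in polynomial time. Lemma 1 bounds $n$. By Lemmas 3 and 6, $\Sigma$ is generated on and faithful to $\mathbb G_0$ if there is no solution. It is generated on and faithful to $\mathbb G_\sigma$ if $\sigma$ is the only solution.

By Lemmas 3–5, the skeleton consists of the pairs that share an edge in $\mathbb G_0$, together with $\{A,B\}$ exactly when there is no solution. A variable in a block $l\ge2$ has at most $3+6\cdot4+1=28$ neighbors. A variable in block 1 has at most $3+5\cdot4+3=26$, and a scalar variable has at most 6.

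Conditional variances are at most 6. Every adjacent pair thus has absolute partial correlation at least $\theta^{30D}/6$ given every set. Since $D\le\log_2n$, this is at least $n^{-c_0}$ for a constant $c_0$. Lemma 3 supplies the other properties in Definition 1, and Lemma 7 supplies the remaining conclusions. ∎

*Proof of Theorem 3.* If a randomized polynomial-time algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment, then $\mathrm{NP}\subseteq\mathrm{BPP}$ (Valiant and Vazirani, 1986).

Given such a formula, run Algorithm 1. Add isolated standard normal variables until there are $n'\ge n^{c_0/\delta}$ variables. The result lies in $\mathcal M_{n'}((n')^{-\delta})$ with high probability. The conclusions of Theorem 2 persist, because the proof of Lemma 7 is unaffected by additional vertices.

An algorithm for task 1 or task 2 now decides satisfiability directly. Given an algorithm for task 3, ask whether each $Y_{lr}$ is an ancestor of $B$, stopping any run that exceeds its polynomial time bound. Accept if the answers describe a solution, which we can check. In all three cases, repetition makes the error probability sufficiently small. ∎

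*Proof of Theorem 4.* For part 1 we use two published results.

- If 3-SAT with at most one satisfying assignment has randomized algorithms with running time $O(2^{\epsilon N})$ for every $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For every $\epsilon>0$, a 3-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\epsilon N}$ such formulas on the same variables, each with at most $C_\epsilon N$ clauses. This takes time $2^{\epsilon N}\operatorname{poly}(N)$ (Impagliazzo et al., 2001).

If the original formula has at most one satisfying assignment, then so does each disjunct. Suppose that part 1 fails for every $c_1$. Apply Algorithm 1 to each disjunct, and choose $c_1$ small enough that $c_1n\le\epsilon N$. Repeating each decision $O(N)$ times, we decide satisfiability in time $2^{2\epsilon N}\operatorname{poly}(N)$. As $\epsilon$ is arbitrary, this contradicts the hypothesis.

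For part 2, take the binary tree itself as the constraint graph. Let $\Sigma_0$ come from the system that forbids every pair of values. For each of the $3^m$ assignments $\sigma$, let $\Sigma_\sigma$ come from the system that allows only $(\sigma(k),\sigma(l))$ on each edge $kl$. Fix weights for which the conclusions of Lemma 6 hold. The proof of Theorem 2 places all these matrices in $\mathcal M_n(n^{-c_0})$, with $A$ and $B$ adjacent only under $\Sigma_0$.

By Lemma 6(a), the oracles for $\Sigma_0$ and $\Sigma_\sigma$ agree unless the conditioning set selects $\sigma$. This includes queries about sets of variables, since Gaussian conditional independence is determined pairwise. A run with $t$ queries on $\Sigma_0$ selects a uniformly random $\sigma$ with probability at most $t/3^m$. A successful algorithm must change its acceptance probability by at least $1/3$ between $\Sigma_0$ and every $\Sigma_\sigma$. Hence $t\ge3^{m-1}$. ∎
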